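# Linear-Time Sampling for the Minimum Volume Covering Ellipsoid Problem: Deterministic and Exact under Leverage Score Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage score sampling shrinks a Minimum Volume Covering Ellipsoid (MVCE) problem with $n\gg d$ by keeping the points of largest score. Known ways of finding those points use either randomness or matrix multiplication. We show that linear time is possible without randomness when the scores decay. Suppose the $i$th largest score is at most $Li^{-1-\eta}$, for a given fixed $\eta>0$ and a given $L=\mathrm{poly}(d)$. Then a deterministic one-pass algorithm finds, in $\mathcal O(nd+\mathrm{poly}(d))$ arithmetic operations, $\mathrm{poly}(d)$ points that form a subspace embedding and have *exactly* the same centred MVCE as the data. The leading term is optimal. The main tool is an explicit compressed sensing matrix for $\ell_p$, with any fixed $1<p<2$, that compresses by an arbitrary factor at constant cost per coordinate. Without any decay, we give a randomised algorithm that attains optimality gap $\varepsilon d$ with probability $0.9$ in $\mathcal O(\varepsilon^{-2}\mathrm{nnz}(X)+\mathrm{poly}(d/\varepsilon))$ expected operations. This second guarantee concerns the volume of the ellipsoid, not containment of every point.

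## 1 Introduction

The smallest ellipsoid covering $n$ points in $\mathbb R^d$ is used to detect outliers, to round convex bodies and, through duality, to design experiments [24]. The standard solvers revisit the data many times [5, 16, 19, 25, 27]. When $n\gg d$, one would prefer to discard almost every point at about the cost of reading it.

Harris, Eshragh, Lamichhane, Shaw-Carmody and Stojanovski [14] propose keeping the rows of the data matrix $X$ with the largest leverage scores, a rule analysed earlier in [20, 22]. They state an optimality gap of $d\log(1/(1-\varepsilon))$ and, under a power law on the scores, a running time of $\mathcal O(nd+\mathrm{poly}(d))$. Their selection rule is deterministic, but the running time rests on randomised estimates of the scores [9]. Exact scores cost $\mathcal O(nd^2)$ by the usual method. They leave the removal of the power law to future work.

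That approach therefore uses both decay and randomness. We prove that either one is enough for linear time, and that with decay no accuracy is lost.

Sections 2 and 3 give the background. Section 4 describes the deterministic algorithm and compares our results with earlier work. Sections 5 and 6 bound the optimality gap with and without decay, and Section 7 concludes. The longer proofs are in Appendices A, B and C.

### 1.1 Contributions

Our main result is Theorem 5.1. Suppose the scores obey a known power law with any fixed exponent greater than one and constant $\mathrm{poly}(d)$. Then the rows of large score can be found deterministically in $\mathcal O(nd+\mathrm{poly}(d))$ operations, with one pass and $\mathrm{poly}(d)$ storage. The selected rows give a subspace embedding and have zero optimality gap. The cost does not depend on the condition number of $X$, and fast matrix multiplication is not used. For exponents greater than two, the leading term can be replaced by $\mathrm{nnz}(X)\,\mathrm{polylog}(d)$ (Corollary 5.2).

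The algorithm rests on Theorem 4.1, which constructs a deterministic sketch with a linear-size circuit.

Theorem 6.1 removes the power law. For every full-rank matrix and fixed $\varepsilon$, it attains the gap stated in [14] with probability $0.9$, in $\mathcal O(\mathrm{nnz}(X)+\mathrm{poly}(d))$ expected operations.

### 1.2 Limitations

The deterministic algorithm must be given the decay parameters and does not verify them. Its additive polynomial has a large degree, which grows as the exponent approaches one. The ellipsoid of the sample in Theorem 6.1 need not cover every discarded point. We count exact arithmetic operations and report no experiments.

**Notation.** The matrix $X\in\mathbb R^{n\times d}$ has rank $d$ and rows $x_i^\top$. The submatrix with row set $S$ is $X_S$. The number of nonzero entries is $\mathrm{nnz}(X)$, and wherever it appears we assume that zero rows have been removed. We write $\|A\|_{p\to q}$ for the operator norm from $\ell_p$ to $\ell_q$, and $\preceq$ for the semidefinite order. Arithmetic operations, comparisons and square roots have unit cost. In Section 6, so do Bernoulli and Gaussian draws.

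## 2 The minimum volume covering ellipsoid problem

The centred MVCE is $\{x:x^\top Qx\le d\}$, where $Q\succ0$ minimises $-\log\det Q$ subject to $x_i^\top Qx_i\le d$ for all $i$. It depends only on $\mathrm{conv}\{\pm x_i\}$. A free centre is handled by passing to the points $(x_i,1)\in\mathbb R^{d+1}$ [24], and our hypotheses then refer to the lifted matrix.

The dual is the D-optimal design problem
$$g^*=\max\Big\{g(u):=\log\det M(u)\ :\ u\ge0,\ \sum_iu_i=1\Big\},\qquad M(u)=\sum_iu_ix_ix_i^\top .$$
Let $g_S^*$ be the maximum over designs supported on $S$. The *optimality gap* of $S$ is $g^*-g_S^*$. It equals twice the logarithm of the ratio between the volumes of the two MVCEs.

A design $u$ supported on $S$ is *$\delta$-primal feasible on $S$* if $x_i^\top M(u)^{-1}x_i\le(1+\delta)d$ for all $i\in S$.

**Proposition 2.1** ([16, 24, 25])**.** *A $\delta$-primal feasible design on $S$ satisfies $g_S^*\le g(u)+d\log(1+\delta)$. If $X_S$ has rank $d$ and $0<\delta\le1$, such a design with $\mathcal O(d(\log d+\delta^{-1}))$ support points can be computed deterministically in $\mathcal O(|S|d^2(\log d+\delta^{-1}))$ operations.*

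## 3 Sampling using leverage scores

The leverage scores $\ell_i(Y)$ of a matrix $Y$ of any rank are the diagonal entries of the orthogonal projector onto its range. They sum to its rank, and for $Y\ne0$,
$$\ell_i(Y)=\max\{y_i^2: y\in\mathrm{Range}(Y),\ \|y\|_2=1\}.\tag{1}$$
For an $m\times d$ matrix, Gram–Schmidt computes them in $\mathcal O(md^2)$ operations.

Write $\ell_i=\ell_i(X)$. By (1), $x_ix_i^\top\preceq\ell_iX^\top X$. Summing over the discarded rows, as in [14], gives
$$\Big(1-\sum_{i\notin S}\ell_i\Big)X^\top X\preceq X_S^\top X_S\preceq X^\top X.\tag{2}$$

### 3.1 Power law decay

Let $\ell_{(i)}$ be the $i$th largest score. Until the end of Section 5 we assume that
$$\ell_{(i)}\le L\,i^{-1-\eta}\qquad(i=1,\dots,n),\tag{3}$$
where $L\ge1$ and $\eta>0$ is fixed. Implied constants and degrees of polynomials may depend on $\eta$. Summing (3) shows that $d=\mathcal O(L)$. Every matrix satisfies (3) with $\eta=0$ and $L=d$, so $\eta>0$ covers all exponents that say something about the data.

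Given $\varepsilon\in(0,1)$, put
$$\sigma=\frac{\min(\eta,1)}2,\quad p=\frac2{1+\sigma},\quad \Lambda=\frac{2\sqrt L}{\sigma},\quad s_0=\Big(\frac{2(1+\eta)L}{\eta\varepsilon}\Big)^{1/\eta},\quad \tau=Ls_0^{-1-\eta}.$$
We call row $i$ *heavy* if $\ell_i\ge\tau$.

**Lemma 3.1.** *Assume (3).*

*(a) Every unit vector $y\in\mathrm{Range}(X)$ has $\|y\|_p\le\Lambda$.*

*(b) We have $\sum_i\min(\ell_i,\tau)\le\varepsilon/2$. In particular, $\tau<1$.*

*(c) If $S$ contains every heavy row, then $\mathrm{conv}\{\pm x_i:i\in S\}=\mathrm{conv}\{\pm x_1,\dots,\pm x_n\}$.*

*Proof.* By (1) and (3),
$$\|y\|_p^p\le L^{p/2}\sum_{i\ge1}i^{-(1+2\sigma)/(1+\sigma)}\le L^{p/2}\,\frac{1+2\sigma}{\sigma}\le\Lambda^p.$$
The sum in (b) is at most
$$\int_0^\infty\min(\tau,Lt^{-1-\eta})\,dt=(1+1/\eta)Ls_0^{-\eta}=\varepsilon/2.$$

For (c), let $y=Xv$ be a unit vector. If $y_i^2<\tau$ for every $i$, then $1=\sum_i y_i^2\le\sum_i\min(\ell_i,\tau)$, contrary to (b). Hence $\max_i|x_i^\top v|$ is attained at an index with $\ell_i\ge y_i^2\ge\tau$. The two hulls therefore have the same support function. ∎

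The remaining task is to find the heavy rows.

## 4 Our approach

We cut $X$ into blocks and compress each block by a factor of $d$. After this compression, exact leverage scores are affordable, and we use them to decide which blocks to keep.

Any fixed compression has a kernel, so a heavy row might be cancelled by the other rows of its block. Lemma 3.1(a) restricts the vectors that can occur, and the following sketch keeps them away from its kernel.

**Theorem 4.1.** *Fix $p\in(1,2)$. Given an integer $D\ge1$ and $\gamma\in(0,1/2]$, one can construct deterministically, in $\mathrm{poly}(D/\gamma)$ operations, numbers $N,G\le\mathrm{poly}(D/\gamma)$ and a matrix $\Phi$ with $N$ columns and at most $N/D$ rows, such that*
$$\|y\|_2-\gamma\|y\|_p\le\|\Phi y\|_2\le G\|y\|_2\qquad\text{for all }y\in\mathbb R^N.\tag{4}$$
*The product $\Phi y$ can be computed in at most $C_pN$ operations. The constant $C_p$ and the polynomials depend only on $p$.*

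*Proof.* See Appendix A. ∎

**Algorithm 1: Deterministic sampling by sketched blocks**

*Input:* $X,\eta,L,\varepsilon$.

1. Construct $\Phi,N,G$ with $D=d$ and $\gamma=\sqrt\tau/(2\Lambda)$. Put $\theta=\tau/(4G^2)$ and $B=\lceil d/\theta\rceil$. Start with an empty list.
2. Read $X$ in blocks $X_1,X_2,\dots$ of $N$ rows, padding the last with zeros. For each block:
   - Append $X_j$ and $Y_j=\Phi X_j$ to the list.
   - If the list now has $2B$ blocks, *prune* it. That is, stack the listed $Y_j$ into a matrix $Y$, compute its leverage scores, and delete each block whose scores sum to less than $\theta$.
3. Let $K$ be the set of rows of $X$ left in the list. Compute the leverage scores $\hat\ell_i$ of $X_K$.

*Output:* $S=\{i\in K:\hat\ell_i\ge\tau\}$ and $(\hat\ell_i)_{i\in S}$.

### 4.1 Computational complexity

The numbers $N$, $G$ and $B$ are at most $\mathrm{poly}(L/\varepsilon)$. Sketching a block costs $\mathcal O(Nd)$. A pruning handles at most $2BN/d$ sketched rows, so it costs $\mathcal O(BNd)$.

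The scores of $Y$ sum to at most $d$, so at most $B$ blocks survive a pruning. At least $B$ new blocks are thus read before the next one, and pruning costs $\mathcal O(Nd)$ per block read. Step 3 costs $\mathcal O(BNd^2)$. The total is
$$\mathcal O(nd)+\mathrm{poly}(L/\varepsilon),$$
and $\mathrm{poly}(L/\varepsilon)$ numbers are stored.

No deterministic algorithm that preserves the MVCE has a leading term of smaller order. To see this, let $X$ be the identity followed by zero rows, and let $L=(d+1)^{1+\eta}$. Changing one entry of a zero row to $2$ preserves (3) and makes that row indispensable. Every entry of every discarded row must therefore be read.

### 4.2 Comparison with earlier work

*Finding heavy rows.* The deterministic rules in [20, 22] begin with exact scores. Cormode, Dickens and Woodruff [7] find heavy rows in a stream by repeatedly pruning with local leverage scores, at a cost of at least order $d^2$ per row. Step 2 applies their pruning idea to sketched blocks.

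With fast matrix multiplication, the best bound we know for exact scores is $nd^{1+1/(4k)+o(1)}$ when $n=d^k$ [26]; see also [18]. This is superlinear for every fixed $k$. The faster estimators in [6, 8, 9, 27] need no decay, but all are randomised. A related use of codes in place of randomness appears in the verification of matrix products with few errors [1].

*Sketches.* Bounds like (4) with $p=1$ are studied in [21]. Incoherent matrices with a fast transform give (4) at logarithmic cost per coordinate. Each layer of our sketch places Kerdock-type bases [3] at the vertices of a graph, following the construction of Euclidean sections by Guruswami, Lee and Razborov [11] and by Guruswami, Lee and Wigderson [12]. Girth was used for sparse recovery in [15], and shrinking cascades underlie Spielman's linear-time codes [23]. What we add is unbounded compression for every $p<2$ at constant cost per coordinate, with polynomial block length and norm.

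*General data.* The algorithm of Cohen, Cousins, Lee and Yang [5] uses $\mathcal O(\varepsilon^{-2}\log n)$ products with $X$ and linear solves. Woodruff and Yasuda [27] obtain the leading term $\varepsilon^{-1}nd\log(n/d)$ using fast matrix multiplication. Both give gap $\mathcal O(\varepsilon d)$ together with a covering ellipsoid. Theorem 6.1 gives only the gap, but has no logarithmic factor in its leading term.

## 5 Optimality gap under power law decay

We first show that pruning never deletes a heavy row. Let row $i$ be heavy and lie in block $j$. By (1), there is a vector $v$ with $\|Xv\|_2=1$ and $|x_i^\top v|\ge\sqrt\tau$. By (4) and Lemma 3.1(a),
$$\|Y_jv\|_2\ge\|X_jv\|_2-\gamma\|X_jv\|_p\ge\sqrt\tau-\gamma\Lambda=\sqrt\tau/2.\tag{5}$$
Whichever other blocks are in the list, $\|Yv\|_2\le G\|Xv\|_2=G$. Now apply (1) to the unit vector $Yv/\|Yv\|_2$. The scores in block $j$ sum to at least
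$$\frac{\|Y_jv\|_2^2}{\|Yv\|_2^2}\ge\frac{\tau}{4G^2}=\theta.$$
So $K$ contains every heavy row.

Lemma 3.1(b) and (2) now give $(1-\varepsilon/2)X^\top X\preceq X_K^\top X_K\preceq X^\top X$. Since $\hat\ell_i=x_i^\top(X_K^\top X_K)^{-1}x_i$, we obtain
$$\ell_i\le\hat\ell_i\le(1+\varepsilon)\ell_i\qquad(i\in K).\tag{6}$$
This leads to the main result.

**Theorem 5.1.** *Fix $\eta>0$. Let $X$ have rank $d$ and satisfy (3) for a given $L$, and let $\varepsilon\in(0,1)$. Algorithm 1 is deterministic, reads the rows once in any order, stores $\mathrm{poly}(L/\varepsilon)$ numbers, and uses $\mathcal O(nd)+\mathrm{poly}(L/\varepsilon)$ operations. Its output has $|S|\le2s_0=\mathcal O((L/\varepsilon)^{1/\eta})$ and satisfies the following.*

1. *Every row with $\ell_i\ge\tau$ lies in $S$, and $\ell_i\le\hat\ell_i\le(1+\varepsilon)\ell_i$ for $i\in S$.*
2. *We have $\sum_{i\notin S}\ell_i<\varepsilon$ and $(1-\varepsilon)X^\top X\prec X_S^\top X_S\preceq X^\top X$.*
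3. *The rows of $X_S$ and of $X$ have the same symmetric convex hull. In particular, their centred MVCEs coincide and*
$$g^*-g_S^*=0.$$

*Proof.* The costs were found in Section 4.1. By (6), $S$ contains all heavy rows, and each of its rows has $\ell_i\ge\tau/2$. Hence (3) gives $|S|\le(2L/\tau)^{1/(1+\eta)}\le2s_0$. Part 2 follows from Lemma 3.1(b) and (2). Part 3 follows from Lemma 3.1(c). ∎

By part 3 and convexity, a design that is $\delta$-primal feasible on $S$ is $\delta$-primal feasible on all the data. Taking $\varepsilon=1/2$, we obtain such a design deterministically in $\mathcal O(nd)+\mathrm{poly}(L)/\delta$ operations. Any other solver may be run on $S$, and its accuracy never affects the leading term.

When the decay is steeper, known expander sketches let Algorithm 1 exploit sparsity.

**Corollary 5.2.** *If $\eta>1$, the conclusions of Theorem 5.1 can be obtained deterministically in $\mathcal O(\mathrm{nnz}(X)\log^4(2L/\varepsilon))+\mathrm{poly}(L/\varepsilon)$ operations.*

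*Proof.* See Appendix B. ∎

## 6 Optimality gap without decay

We now drop (3), and all implied constants become absolute. Assume $n\ge3$.

Following Clarkson [4], we start from a uniform sample of about $\sqrt n$ rows and repeatedly add rows that lie outside the current ellipsoid. Few rows lie outside, so the cost is dominated by rejecting the others. A sequential test does this with few Gaussian projections.

**Test$(A,a)$**, for $A\succ0$ and $a\in(0,1]$. Let $l^*$ be the least integer with $4^{l^*}\ge\log n$, and put $k_l=4^l\lceil32/a^2\rceil$. Draw fresh independent vectors $z_1,\dots,z_{k_{l^*}}\sim\mathcal N(0,A)$. Reject a row $x$ at the first $l\in\{0,\dots,l^*\}$ for which
$$\frac1{k_l}\sum_{k\le k_l}(x^\top z_k)^2\le1+a.$$
Accept the row if there is no such $l$.

We need $\mathcal O(1/\varepsilon)$ rounds. An accurate test in each round would cost $\varepsilon^{-3}$ projections per row. However, only the violation accumulated over the rounds matters. We therefore test averages over dyadic intervals of rounds, and use accurate tests only on long intervals.

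**Algorithm 2: Randomised sampling for arbitrary data**

*Input:* $X$ and a power of two $T$. Put $\delta=T^{-2}$, $w_1=6$, and $w_t=2(t+1)(t+2)/t$ for $t\ge2$.

1. Put each row in $U$ independently with probability $n^{-1/2}$. Draw a standard Gaussian vector $z$ in the orthogonal complement of these rows. Let $S_1=U\cup\{i:x_i^\top z\ne0\}$.
2. For $t=1,\dots,T$:
   - Compute a $\delta$-primal feasible design $u^{(t)}$ on $S_t$, and put $A_t=M(u^{(t)})^{-1}/((1+\delta)d)$.
   - For every $j\ge0$ such that $2^j$ divides $t$, let $I=\{t-2^j+1,\dots,t\}$. Run Test$(A_I,a_j)$ on all rows, where
   $$A_I=\frac{\sum_{r\in I}w_rA_r}{\sum_{r\in I}w_r},\qquad a_j=2^{-j}(2^j/T)^{1/3}.$$
   - Form $S_{t+1}$ by adding all accepted rows to $S_t$.
3. Use Proposition 2.1 to compute a $T^{-1}$-primal feasible design $u$ on $S_{T+1}$.

*Output:* $u$ and its support $S$.

**Theorem 6.1.** *Let $X$ be any matrix of rank $d$, and let $\varepsilon\in(0,1)$. For a suitable $T=\Theta(1/\varepsilon)$, Algorithm 2 uses*
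$$\mathcal O(\varepsilon^{-2}\,\mathrm{nnz}(X))+\mathrm{poly}(d/\varepsilon)$$
*expected operations and returns $\mathcal O(d(\log d+\varepsilon^{-1}))$ rows. With probability at least $0.9$,*
$$g^*-g_S^*\le g^*-g(u)\le\varepsilon d<d\log\frac1{1-\varepsilon}.$$

*Proof.* See Appendix C. ∎

## 7 Conclusion

Under a known power law with exponent greater than one, leverage score sampling can be made fully deterministic, exact for the MVCE, and linear in the size of a sufficiently tall matrix. Without decay, randomness gives any fixed optimality gap per dimension in input-sparsity time, up to an additive $\mathrm{poly}(d)$. We do not know whether Corollary 5.2 extends to $\eta\le1$, or whether the running time of Theorem 6.1 suffices for an ellipsoid that covers every point.

## A Proof of Theorem 4.1

Put $\sigma=2/p-1\in(0,1)$ and $c=6/\sigma$. In this appendix, logarithms are binary and implied constants depend only on $p$.

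We start with a small incoherent matrix. A graph of large girth then reduces its error without raising the cost per coordinate. Finally, we compose such layers.

### A.1 A local matrix

**Lemma A.1.** *Let $4\le\Delta\le q$ be powers of two. There is an explicit $q^2\times\Delta q^2$ matrix $H$ with entries $\pm1/q$ and $HH^\top=\Delta I$, such that $I-H^\top H$ has zero diagonal and entries of magnitude at most $1/q$. It can be applied with $\mathcal O(\log q)$ operations per input coordinate.*

*Proof.* Index the rows by $(u,v)\in\mathbb F_q^2$, and let $\mathrm{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$. For $\Delta$ distinct values $a\in\mathbb F_q$ and all $\alpha,\beta\in\mathbb F_q$, take the column
$$q^{-1}(-1)^{\mathrm{Tr}(auv+\alpha u+\beta v)}.$$
For fixed $a$, these columns form a normalised Walsh–Hadamard matrix with some rows negated. That matrix is orthogonal, and the fast Walsh–Hadamard transform gives the stated cost.

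Two columns with different values of $a$ have inner product
$$q^{-2}\sum_{u,v}(-1)^{\mathrm{Tr}(a'uv+\alpha'u+\beta'v)},\qquad a'\ne0.$$
The sum over $v$ vanishes unless $a'u=\beta'$, so the inner product is $\pm1/q$. ∎

### A.2 One layer

We use the following result of Lazebnik and Ustimenko [17]. For every prime power $b$ and odd $\kappa\ge3$, there is a $b$-regular bipartite graph with $2b^\kappa$ vertices and girth at least $\kappa+5$. It is given by explicit equations over $\mathbb F_b$, so it can be constructed in time polynomial in its size.

**Lemma A.2.** *Let $\Delta\ge4$ be a power of two, let $k\ge1$ be an integer, and let $\gamma\in(0,1/2]$. There is a power of two $m\le(\Delta^k/\gamma)^{\mathcal O(1)}$ and a $(2m/\Delta)\times m$ matrix $\Psi$, constructible in $\mathrm{poly}(m)$ operations, such that:*

*(a) $\|y\|_2\le\|\Psi y\|_2+\gamma\|y\|_p$ for all $y$;*

*(b) $\|\Psi\|_{2\to2}$ and $\|\Psi\|_{p\to p}$ are at most $\Delta^{ck}\gamma^{-1/k}$;*

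*(c) $\Psi$ can be applied with $\mathcal O(k\log\Delta)$ operations per input coordinate, whatever the value of $\gamma$.*

*Properties (a)–(c) also hold for every block diagonal matrix made of copies of $\Psi$.*

*Proof.* Put
$$h=\Big\lceil\frac{2k+1}\sigma\Big\rceil,\qquad q=\Delta^h,\qquad b=\Delta q^2,\qquad R=\Big\lceil\frac{\log(1/\gamma)}{k\log\Delta}\Big\rceil .$$
Take the graph above with $\kappa=2R+1$, and index the coordinates by its $m=b^{2R+2}$ edges. Then $\log m=\mathcal O(kR\log\Delta)=\mathcal O(k\log\Delta+\log(1/\gamma))$.

Let $H_1$ apply the matrix $H$ of Lemma A.1 to the $b$ edges at each left vertex. Let $H_2$ do the same at each right vertex. Define
$$\Psi_0=\begin{bmatrix}H_1\\H_2\end{bmatrix},\qquad\Psi=\Delta^R\Psi_0.$$
Lemma A.1 gives (c).

We have $\|\Psi_0\|_{1\to1}=2q$ and $\|\Psi_0\|_{2\to2}\le\sqrt{2\Delta}\le2q$. By the Riesz–Thorin theorem, $\|\Psi_0\|_{p\to p}\le2q$. Since $\Delta^R\le\Delta\gamma^{-1/k}$ and $2q\Delta\le\Delta^{h+2}\le\Delta^{ck}$, part (b) follows.

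For (a), let $P_r=H_1^\top H_1$ for odd $r$ and $P_r=H_2^\top H_2$ for even $r$. Put $E_r=I-P_r$ and $E=E_1\cdots E_R$. Then $\|E_r\|_{2\to2}\le\Delta$ and $\|P_ry\|_2\le\sqrt\Delta\,\|\Psi_0y\|_2$. Telescoping gives
$$I=\sum_{r=1}^RE_1\cdots E_{r-1}P_r+E.\tag{7}$$

We claim that every entry of $E$ has magnitude at most $q^{-R}$. An entry of $E_r$ can be nonzero only for two distinct edges that share a left vertex, if $r$ is odd, or a right vertex, if $r$ is even. A nonzero term in the expansion of the $(e,f)$ entry of $E$ therefore corresponds to a non-backtracking walk with edges $e=e_0,e_1,\dots,e_R=f$. Its first and last vertices are determined by $e$, $f$ and $R$.

In a forest, a non-backtracking walk is determined by its end vertices. So the union of two different such walks would contain a cycle, of length at most $2R+2$. The girth excludes this. There is thus at most one nonzero term, which proves the claim.

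We now have $\|E\|_{1\to\infty}\le q^{-R}$ and $\|E\|_{2\to2}\le\Delta^R$. Let $p'$ be the exponent conjugate to $p$. Since $1/p=\sigma+(1-\sigma)/2$, the Riesz–Thorin theorem gives
$$\|E\|_{p\to p'}\le(q^{-\sigma}\Delta^{1-\sigma})^R\le\Delta^{-2kR}\le\gamma^2.$$
Evaluate the quadratic form of (7) at $y$, and use $\sum_{r=1}^R\Delta^{r-1/2}\le\Delta^R$. This yields
$$\|y\|_2^2\le\|y\|_2\,\|\Psi y\|_2+\gamma^2\|y\|_p^2.$$
For nonnegative numbers, $t^2\le t\alpha+\beta^2$ implies $t\le\alpha+\beta$. This proves (a).

Parts (b) and (c) clearly pass to block diagonal matrices. For (a), split $y$ into blocks $y^{(i)}$, apply Minkowski's inequality, and use $(\sum_i\|y^{(i)}\|_p^2)^{1/2}\le\|y\|_p$. ∎

### A.3 Composing the layers

Let $J$ be the least positive integer with $2^{2^J}\ge2D$, so that $2^J\le2\log(2D)$. For $1\le j\le J$, set
$$\Delta_j=2^{2^j},\qquad k_j=\min(j,J+1-j)^2.$$
Starting from $G_0=1$, define
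$$\gamma_j=\frac{\gamma}{JG_{j-1}},\qquad G_j=G_{j-1}\Delta_j^{ck_j}\gamma_j^{-1/k_j}.$$
Let $\Psi_j$, with $m_j$ columns, be given by Lemma A.2 for $(\Delta_j,k_j,\gamma_j)$.

*Size of the parameters.* The numbers $\beta_j=\log(JG_j/\gamma)$ satisfy
$$\beta_j=(1+1/k_j)\beta_{j-1}+ck_j2^j.$$
Our choice of $k_j$ gives both $\sum_j1/k_j<4$ and
$$\sum_jk_j2^j\le\sum_j(J+1-j)^22^j=\mathcal O(2^J).$$
Therefore
$$\beta_J\le e^4\Big(\beta_0+c\sum_jk_j2^j\Big)=\mathcal O(\log(D/\gamma)).$$
It follows that $G:=G_J$, every $1/\gamma_j$ and every $m_j$ are at most $\mathrm{poly}(D/\gamma)$. The same holds for $N:=(\max_jm_j)\prod_j\Delta_j$, and for the construction time.

*The sketch.* Given $y_0=y\in\mathbb R^N$, obtain $y_j$ by applying $\Psi_j$ to consecutive blocks of $y_{j-1}$. Each length is a power of two and is at least $\max_jm_j$, so the blocks fit exactly. Set $\Phi y=y_J$.

With $\Delta_0=2$, the length of $y_j$ is at most $2N/\Delta_j$ for $0\le j\le J$. In particular, $\Phi$ has at most $N/D$ rows.

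*Accuracy.* Lemma A.2(b) gives $\|y_j\|_2\le G_j\|y\|_2$ and $\|y_j\|_p\le G_j\|y\|_p$. The first of these is the upper bound in (4). By Lemma A.2(a),
$$\|y_{j-1}\|_2\le\|y_j\|_2+\gamma_jG_{j-1}\|y\|_p=\|y_j\|_2+\frac\gamma J\|y\|_p.$$
Summing over $j$ gives the lower bound.

*Cost.* By Lemma A.2(c), the number of operations is
$$\mathcal O\Big(\sum_{j=1}^J\frac N{\Delta_{j-1}}\,k_j2^j\Big)=\mathcal O\Big(N\sum_{j\ge1}j^2\,2^{\,j-2^{j-1}}\Big)=\mathcal O(N).$$
This proves Theorem 4.1. ∎

## B Proof of Corollary 5.2

We use two published results.

First, for $N\ge2k$ there is an explicit zero-one matrix $A$ with $N$ columns, $r=\mathcal O(\log^4N)$ ones in each column and $m\le4r^2k^2$ rows, in which any $j\le2k$ columns together meet at least $7rj/8$ rows [13].

Second, any such matrix satisfies
$$\|y_F\|_1\le\frac2r\|Ay\|_1+\frac12\|y_{F^c}\|_1\tag{8}$$
for every $y$ and every set $F$ of $k$ coordinates; see [2] and [10, Theorem 13.11].

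Since $\eta>1$, we can choose $k=\mathrm{poly}(L/\varepsilon)$ with $\sqrt L\sum_{i>k}i^{-(1+\eta)/2}\le\sqrt\tau$. We then choose $N=\mathrm{poly}(L/\varepsilon)$ with $N\ge2k$ and $m\le N/d^2$. Run Algorithm 1 with $\Phi=(2\sqrt m/r)A$, and let $G$ be its Frobenius norm.

Take $v$ as in (5). Put $y=X_jv$, and let $F$ index its $k$ largest entries in magnitude. By (1) and (3), $\|y_{F^c}\|_1\le\sqrt\tau$, while $\|y_F\|_1\ge|x_i^\top v|\ge\sqrt\tau$. Hence (8) gives $\|\Phi y\|_2\ge\sqrt\tau/2$. This is the conclusion of (5), so the rest of Section 5 applies unchanged.

Sketching costs $\mathcal O(r)$ per nonzero entry, plus $\mathcal O(md)$ per block. Pruning costs $\mathcal O(md^2)=\mathcal O(N)$ per block. Since $n\le\mathrm{nnz}(X)$, the stated bound follows. ∎

## C Proof of Theorem 6.1

Almost surely, $S_1$ contains every row outside the span of the rows in $U$. Hence every $X_{S_t}$ has rank $d$. Note also that $1/T\le a_j\le1$ and $w_t\le6T$.

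### C.1 The sequential test

**Lemma C.1.** *Apply Test$(A,a)$ to a row $x$, and put $\rho=x^\top Ax$.*

*(a) The test uses $\mathcal O(a^{-2}\log n)$ inner products. If $\rho\le1$, it uses $\mathcal O(a^{-2})$ in expectation and accepts with probability at most $1/n$.*

*(b) Let $F=\max(\rho-1,0)$ if $x$ is rejected, and $F=0$ otherwise. Then $(\mathbb EF^4)^{1/4}=\mathcal O(a)$.*

*Proof.* The statistic at stage $l$ is $\rho Z_l$, where $k_lZ_l$ is chi-squared with $k_l$ degrees of freedom. If $\rho\le1$, the row survives stage $l$ with probability at most
$$\Pr(Z_l>1+a)\le e^{-k_la^2/8}\le e^{-4^{l+1}}.$$
Taking $l=l^*$ bounds the acceptance probability. The expected number of inner products is at most $k_0+\sum_lk_{l+1}e^{-4^{l+1}}=\mathcal O(k_0)$, and the number never exceeds $k_{l^*}$. This proves (a).

Rejection at stage $l$ implies $\rho\le(1+a)/Z_l$. Thus $F\le a+2\sum_l|Z_l^{-1}-1|$. Since $k_l\ge32$,
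$$\mathbb EZ_l^{-8}=\prod_{r=1}^8\frac{k_l}{k_l-2r}\le2^8,\qquad\mathbb E(Z_l-1)^8=\mathcal O(k_l^{-4}).$$
By Cauchy–Schwarz, the $L^4$ norm of $Z_l^{-1}-1$ is $\mathcal O(k_l^{-1/2})=\mathcal O(2^{-l}a)$. Summing over $l$ proves (b). ∎

Each test uses fresh randomness, so the lemma applies conditionally on the earlier history of the algorithm.

### C.2 Progress in one round

Fix an optimal design $u^*$, and define
$$\Gamma_t=\frac{g^*-g^*_{S_t}}d\ge0,\qquad\xi_t=\sum_{i\notin S_{t+1}}u_i^*\,(x_i^\top A_tx_i-1).$$
Fix $t$ and let $M=(1+\delta)M(u^{(t)})$. Then $M^{-1}=dA_t$, and $\log\det M\ge g_{S_t}^*$ by Proposition 2.1.

Split $M(u^*)=V+W$, where $V$ collects the terms with $i\in S_{t+1}$. Let $\pi$ be their total weight. For $\lambda>0$, concavity of $\log\det$ and $V\succeq0$ give
$$\log\det(\lambda M+M(u^*))\le\log\det(\lambda M+V)+\lambda^{-1}\mathrm{tr}(M^{-1}W).$$
The trace equals $d(1-\pi+\xi_t)$. The matrix $\lambda M+V$ is a nonnegative combination of the $x_ix_i^\top$ with $i\in S_{t+1}$, of total weight at most $(1+\delta)(\lambda+\pi)$. Hence
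$$\log\det(\lambda M+M(u^*))\le g^*_{S_{t+1}}+d\Big(\delta+\log(\lambda+\pi)+\frac{1-\pi+\xi_t}\lambda\Big).\tag{9}$$

For $t=1$, take $\lambda=1$. The left side of (9) is at least $g^*$, so $\Gamma_2\le1+\delta+\xi_1$. Thus $6\Gamma_2\le12+w_1\xi_1$.

For $t\ge2$, take $\lambda=t/2$. By concavity, the left side of (9) is at least
$$d\log(\lambda+1)+g^*-\frac{\lambda}{\lambda+1}\,d\,\Gamma_t.$$
Using $\log\frac{\lambda+\pi}{\lambda+1}\le-\frac{1-\pi}{\lambda+1}$, we obtain
$$\Gamma_{t+1}\le\frac t{t+2}\Gamma_t+\frac4{t(t+2)}+\delta+\frac{2\xi_t}t.$$
Multiplying by $(t+1)(t+2)$ gives
$$(t+1)(t+2)\Gamma_{t+1}\le t(t+1)\Gamma_t+12+w_t\xi_t.$$
These inequalities telescope to
$$T^2\,\Gamma_{T+1}\le12T+\sum_{t=1}^Tw_t\xi_t.\tag{10}$$

### C.3 Accumulated error

The rounds $t$ with $i\notin S_{t+1}$ form an initial segment $\{1,\dots,t_i\}$, possibly empty. Therefore
$$\sum_tw_t\xi_t=\sum_iu_i^*\sum_{t\le t_i}w_t(x_i^\top A_tx_i-1).$$
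The binary expansion of $t_i$ splits this segment into tested dyadic intervals, at most one of each length. Each of their tests rejected row $i$.

Let $F_{i,I}$ be the variable in Lemma C.1(b) for row $i$ and interval $I$. The inner sum is then at most
$$6T\sum_{2^j\le T}2^j\max_{|I|=2^j}F_{i,I}.$$
There are $T/2^j$ tested intervals of length $2^j$, so
$$\mathbb E\max_{|I|=2^j}F_{i,I}\le\Big(\sum_{|I|=2^j}\mathbb EF_{i,I}^4\Big)^{1/4}=\mathcal O\big((T/2^j)^{1/4}a_j\big).$$
Since $2^ja_j=(2^j/T)^{1/3}$, it follows that
$$\mathbb E\sum_tw_t\xi_t\le\mathcal O(T)\sum_{2^j\le T}(2^j/T)^{1/12}=\mathcal O(T).$$

By (10), $\mathbb E\,\Gamma_{T+1}=\mathcal O(1/T)$. The output satisfies $0\le g^*-g(u)\le d(\Gamma_{T+1}+1/T)$. Markov's inequality now gives the claimed gap once $T$ is a sufficiently large constant multiple of $1/\varepsilon$. Proposition 2.1 bounds the support size.

### C.4 Computational complexity

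Consider the sets $\{i:x_i^\top Ax_i>1\}$, as $A$ ranges over all $d\times d$ matrices. They are cut out by halfspaces in $\mathbb R^{d^2}$, so Sauer's lemma bounds their number by $(n+1)^{d^2+1}$. Let $\nu$ be the size of the largest one that is disjoint from $U$.

A fixed set of size $m$ misses $U$ with probability at most $e^{-m/\sqrt n}$. By a union bound, $\nu>(d^2+2)\sqrt n\log(n+1)$ with probability at most $1/(n+1)$. Hence
$$\mathbb E\nu=\mathcal O(d^2\sqrt n\log n).$$

Every $A_I$ satisfies $x_i^\top A_Ix_i\le1$ on $U$, so each test has at most $\nu$ rows with $\rho>1$. Taking $A$ to be a large multiple of $zz^\top$ also shows that $|S_1\setminus U|\le\nu$. There are fewer than $2T$ tests, so Lemma C.1(a) gives
$$\mathbb E|S_{T+1}|\le\sqrt n+2T(\mathbb E\nu+1).$$

The expected cost of testing the rows with $\rho\le1$ is
$$\mathcal O\Big(\mathrm{nnz}(X)\sum_{2^j\le T}\frac T{2^j}\,a_j^{-2}\Big)=\mathcal O\Big(T^2\,\mathrm{nnz}(X)\sum_{2^j\le T}(2^j/T)^{1/3}\Big)=\mathcal O(T^2\,\mathrm{nnz}(X)).$$
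Drawing $U$ and computing $Xz$ cost $\mathcal O(\mathrm{nnz}(X))$.

The remaining work is to generate the Gaussian vectors, test the rows with $\rho>1$, and solve the sampled problems. By the bounds above and Proposition 2.1, its expected cost is
$$\sqrt n\,\log^2n\cdot\mathrm{poly}(dT)\le n^{2/3}\,\mathrm{poly}(dT)\le n+\mathrm{poly}(dT).$$
Since $T=\Theta(1/\varepsilon)$ and $n\le\mathrm{nnz}(X)$, the theorem follows. ∎
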